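# Extreme expectiles without regular variation: minimax estimation from rounded and heaped heavy-tailed data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Extreme value estimators of tail risk assume a regularly varying tail, which already fails when losses are recorded to two significant digits. We assume instead that a mean-free version of the expectile curve approximately reproduces itself under one unknown change of scale. Consider independent observations with finite variance, tail index $0<\gamma<1/2$, and approximation error of order $p^\beta$ at tail probability $p$. We estimate $\gamma$ at the rate $n^{-\beta/(2\beta+1)}$, and extreme expectiles and Expected Shortfall at this rate times the logarithm of the extrapolation ratio. These rates are minimax and coincide with those of the classical model. They are attained without knowing $\beta$, up to a power of $\log\log n$. We also treat a Pareto-type variable with remainder $p^\beta$ observed through unknown unbiased errors of relative size $p^\delta$. The minimax rate is then obtained by replacing $\beta$ with $\min(\beta,2\delta)$. Expectile-based estimators attain it. The Hill estimator, along any deterministic intermediate sequence, cannot beat $n^{-\delta/(2\delta+1)}$ in the worst case.

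**JEL Classifications:** C13, C14.

**Keywords:** Expected shortfall, Expectile, Extrapolation, Heaping, Heavy tails, Max-semistability, Minimax rate, Tail index.

## 1 Introduction

Let $Y$ be a position whose large values are losses. Its risk at a level $\tau$ close to one is commonly measured by the quantile $q_\tau$, or by the expectile $\xi_\tau$ of Newey and Powell [19], which solves
$$\tau\,\mathbb E(Y-\xi_\tau)_+=(1-\tau)\,\mathbb E(\xi_\tau-Y)_+ .$$
Expectiles are coherent for $\tau\ge1/2$ (Bellini *et al.* [1]). Averaging either curve gives a form of Expected Shortfall (ES):
$$\mathrm{QES}_\tau=\frac1{1-\tau}\int_\tau^1q_s\,ds,\qquad \mathrm{XES}_\tau=\frac1{1-\tau}\int_\tau^1\xi_s\,ds .$$

Estimating these quantities beyond the data requires extrapolation. The standard method combines the tail index estimator of Hill [12] with the formula of Weissman [22]. Daouia *et al.* [8, 9] developed its least squares counterpart, and in [8] they combined the Hill estimator with an expectile analogue into the *expectHill* estimator. They argue that expectiles use the data more efficiently and demand less regularity. Their theorems, however, assume second-order regular variation of the quantile function, and give the same rate for quantile-based and expectile-based methods. This leaves open whether expectiles improve anything beyond constants.

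Recorded losses often violate that assumption. Rounding to integers disturbs the second-order behaviour of quantiles, with consequences for the Hill estimator studied by Matsui *et al.* [17]. Heaping on round amounts, with a precision proportional to the amount, destroys regular variation itself. By a theorem of Mason [16], the Hill estimator then cannot be consistent for all intermediate sequences.

This article shows that regular variation can be dropped at no cost in rate. Section 2 introduces a model that only asks the expectile curve to repeat itself approximately under *one unknown* change of scale. For $0<\gamma<1/2$, it contains the classical second-order model, the Fréchet-type max-semistable domains of attraction, and Pareto-type data rounded to significant digits. No density or continuity is assumed.

Section 3 estimates the tail index, first for a given sample fraction (Theorem 1) and then adaptively (Theorem 2). Sections 4 and 5 extrapolate expectiles and both forms of ES (Theorems 3 and 4). The scale of repetition need not be identifiable: any scale that fits the data over one true period is enough.

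Section 6 shows that the rates are minimax when the remainder is polynomial. It also shows that extreme quantiles have no uniformly consistent estimator in the model, and that allowing two incommensurable scales rules out polynomial rates for $\gamma$.

Section 7 answers the question left open by [8]. Under unknown unbiased rounding, expectile-based estimators are minimax. The Hill estimator is polynomially slower whenever the rounding errors dominate the second-order remainder (Theorems 6 and 7).

The rate $n^{-\beta/(2\beta+1)}$ for Pareto-type tails is due to Hall and Welsh [11]; see also Drees [10]. Adaptive estimators for such tails were obtained by Carpentier and Kim [5], Boucheron and Thomas [2] and Lederer *et al.* [14]. Like them, we use the principle of Lepski [15]. For max-semistable domains, see Megyesi [18]. Searching for a ratio of levels at which a spacing statistic stops oscillating is an idea of Canto e Castro, Dias and Temido [3, 4], who use order statistics. We know of no minimax or adaptive results in that setting. That symmetric rounding acts at second order goes back to Sheppard [21], and one of our lower bounds uses the mass-spreading step of Chacon and Walsh [6].

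Our results concern rates. We give no limit law and no numerical study, and our constants grow exponentially with the period. All proofs are collected in the Appendix.

## 2 Statistical model and basic tools

Let $Y$ have survival function $\overline F$ and finite mean $m$, with $\mathbb P(Y>0)>0$. Write $Y_-=\min(Y,0)$, $U(x)=q_{1-1/x}$ and $\pi(u)=\mathbb E(Y-u)_+$. For $\tau>1/2$, the expectile is characterized by
$$\pi(\xi_\tau)=\omega_\tau(\xi_\tau-m),\qquad \omega_\tau=\frac{1-\tau}{2\tau-1}. \tag{1}$$
The mean in (1) causes a bias term in [8]. We remove it by working with the *mean-free expectile* $\zeta(\omega)$, $\omega>0$, defined as the positive solution of
$$\pi(\zeta)=\omega\zeta .$$
This is an ordinary expectile of $Y_+$ multiplied by an independent symmetric sign. Put
$$g(t)=\log\zeta(e^{-t}),\qquad t\in\mathbb R .$$
Since $\zeta(\omega)$ decreases in $\omega$ and $\omega\zeta(\omega)=\pi(\zeta(\omega))$ increases, $g$ is nondecreasing and 1-Lipschitz. Our tail assumption is the following.

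**$\mathcal S(\gamma,\lambda,a)$** For some nonincreasing function $a$ tending to $0$ at infinity,
$$|g(t+\lambda)-g(t)-\gamma\lambda|\le a(t)\qquad\text{for all }t\ge0 .$$

The *tail index* $\gamma=\lim_{t\to\infty} g(t)/t$ is determined by $F$. We call $\lambda>0$ a *period*. A multiple of a period is a period, with $a$ multiplied accordingly, so we take $\lambda\ge1$. The left-hand side never exceeds $\lambda$, so only large $t$ matter.

Fix $0<\underline\gamma<\overline\gamma<1/2$, $\overline\lambda\ge1$ and $K>0$. Let $\mathcal S(a)$ be the class of distributions with $\mathbb EY_-^2\le K\zeta(1)^2$ that satisfy $\mathcal S(\gamma,\lambda,a)$ for some $\gamma\in[\underline\gamma,\overline\gamma]$ and $\lambda\in[1,\overline\lambda]$. We write $\mathcal S_\beta$ when $a(t)=Le^{-\beta t}$, with $L,\beta>0$.

**Proposition 1.** *Let $0<\gamma<1/2$ and $\lambda\ge1$.*

*(i) Suppose that $|\log\{U(e^{t+\lambda})/U(e^t)\}-\gamma\lambda|\le a_U(t)$ for large $t$, where $a_U$ decreases to $0$. Then $\mathcal S(\gamma,\lambda,a)$ holds with $a(t)=a_U(t-B)$ for large $t$, for some constant $B$.*

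*(ii) Suppose that $n_{j+1}/n_j\to e^\lambda$, $A_{j+1}/A_j\to e^{\gamma\lambda}$, and $n_j\overline F(A_jx)\to\nu(x)\in(0,\infty)$ at every continuity point $x>0$ of $\nu$, where $n_j,A_j>0$. Then $\mathcal S(\gamma,\lambda,a)$ holds for some $a$.*

Part (i) covers the condition $\mathcal C_2(\gamma,\rho,A)$ of [8] for every $\rho\le0$, with $\lambda=1$ and $a_U(t)=C\sup_{x\ge e^t}|A(x)|$. Part (ii) describes convergence of maxima along a geometric sequence to a Fréchet-type max-semistable law. Rounded data are treated in Section 7.

We observe independent copies $Y_1,\dots,Y_n$ of $Y$, with order statistics $Y_{1,n}\le\dots\le Y_{n,n}$, mean $\overline Y_n$ and empirical survival function $\overline F_n$. The empirical mean-free expectile is
$$\widetilde\zeta(\omega)=\max_{1\le j\le n}\frac{Y_{n,n}+\dots+Y_{n-j+1,n}}{j+n\omega},\qquad \widetilde g(t)=\log\widetilde\zeta(e^{-t}).$$
If no observation is positive, we set $\widetilde\zeta=0$ and $\widetilde g=0$. The function $\widetilde g$ is also nondecreasing and 1-Lipschitz.

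Our first tool controls $\widetilde\zeta$ with no smoothness assumption on $F$. Set $a_0=\frac12\min(\underline\gamma,\frac12-\overline\gamma)$ and
$$V(t)=\frac1{\pi(u)}\int_u^\infty|\overline F_n-\overline F|\,dy\ \text{ at }u=\zeta(e^{-t}),\qquad Z_n=\sup_y\frac{\sqrt n\,|\overline F_n(y)-\overline F(y)|}{\overline F(y)^{1/2}} .$$

**Proposition 2.** *For all $t\in\mathbb R$ and $s\ge0$,*
$$\Big|\frac{\widetilde\zeta(e^{-t})}{\zeta(e^{-t})}-1\Big|\le V(t),\qquad V(t+s)\le e^sV(t),$$
$$\big|\{\widetilde g(t+s)-\widetilde g(t)\}-\{g(t+s)-g(t)\}\big|\le2(1+s)\{V(t)+V(t+s)\}. \tag{2}$$
*If $F\in\mathcal S(a)$, $t\ge 0$ and $a(t)\le a_0$, then*
$$\mathbb EV(t)\le C\sqrt{e^t/n},\qquad V(t)\le CZ_n\sqrt{e^t/n},$$
*where $C$ depends only on $\underline\gamma,\overline\gamma,\overline\lambda$.*

The second tool is deterministic. It says that a trial period $\ell$ which fits over one true period gives the right slope and can be iterated, whether or not it is close to $\lambda$.

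**Proposition 3.** *Assume $\mathcal S(\gamma,\lambda,a)$ with $\lambda\ge1$. Let $t_*\ge0$, $\ell\ge1$ and $\theta\in\mathbb R$ satisfy*
$$|g(t+\ell)-g(t)-\theta\ell|\le\epsilon\qquad\text{for all }t\in[t_*,t_*+\lambda].$$
*Then $|\theta-\gamma|\le\epsilon+2a(t_*)$. Moreover, for all $t\in[t_*,t_*+\ell]$ and all integers $j\ge0$,*
$$|g(t+j\ell)-g(t)-j\theta\ell|\le j\ell\,\{\epsilon+5a(t_*)\}.$$

We say that $T_n=\mathrm O_{\mathbb P}(\eta_n)$ *uniformly* over a class if
$$\lim_{w\to\infty}\limsup_{n\to\infty}\sup_F\mathbb P(|T_n|>w\eta_n)=0 .$$

## 3 Estimation of the tail index

For $k\in\{1,\dots,n\}$, put $t_k=\log(n/k)$. Each trial period $\ell\ge1$ has a slope and a lack of fit:
$$\widetilde\gamma_k(\ell)=\frac{\widetilde g(t_k+\ell)-\widetilde g(t_k)}{\ell},\qquad \Delta_k(\ell,t)=\big|\widetilde g(t+\ell)-\widetilde g(t)-\ell\,\widetilde\gamma_k(\ell)\big| .$$
Let $\widehat\ell$ be the smallest minimizer over $\ell\ge1$ of
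$$\sup_{t\ge t_k}e^{t_k-t}\Delta_k(\ell,t)+\frac{e^\ell}{\sqrt k}, \tag{3}$$
and define $\widehat\gamma=\widetilde\gamma_k(\widehat\ell)$. This estimator lies in $[0,1]$, is scale invariant, and has $k$ as its only tuning parameter.

**Theorem 1.** *Let $k=k_n\to\infty$ with $k_n/n\to0$, and put $\eta_n=k_n^{-1/2}+a(\log(n/k_n))$. Then $\widehat\gamma-\gamma=\mathrm O_{\mathbb P}(\eta_n)$ uniformly over $\mathcal S(a)$.*

*In particular, $k_n=\lfloor n^{2\beta/(2\beta+1)}\rfloor$ gives the rate $n^{-\beta/(2\beta+1)}$ over $\mathcal S_\beta$.*

We next choose $k$ from the data. Let $r_n=M_n\sqrt{\log\log n}$. Call a pair $(k,\ell)$ *admissible* if
$$1\le\ell\le2\log M_n\quad\text{and}\quad\Delta_k(\ell,t)\le r_n\sqrt{e^t/n}\ \text{ for all }t\ge t_k .$$
The pair $(1,1)$ is admissible when $M_n\ge2$ and $r_n\ge1$. Let $\widehat k$ be the largest $k$ occurring in an admissible pair, and let $\widehat\ell$ be the smallest $\ell$ paired with it. Define $\widehat\gamma=\widetilde\gamma_{\widehat k}(\widehat\ell)$.

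**Theorem 2.** *There is $M_0$, depending only on $\underline\gamma,\overline\gamma,\overline\lambda$, with the following property. Suppose $M_n\ge M_0$ and $r_n^2=\mathrm o(n)$. Let $k_n$ be the largest $k\le n$ with $4\sqrt k\,a(t_k)\le r_n$, and put $\eta_n=r_n/\sqrt{k_n}$. Then $\eta_n\to0$, and $\widehat\gamma-\gamma=\mathrm O_{\mathbb P}(\eta_n)$ uniformly over $\mathcal S(a)$.*

*Over $\mathcal S_\beta$, this rate is $(r_n^2/n)^{\beta/(2\beta+1)}$.*

**Remark 1.** The adaptive estimator does not use $a$. A constant $M_n$ gives the rate $(\log\log n/n)^{\beta/(2\beta+1)}$, which Carpentier and Kim [5] showed to be the optimal adaptive rate for Pareto-type tails. A slowly diverging $M_n$ avoids any knowledge of $\underline\gamma,\overline\gamma,\overline\lambda$.

**Remark 2.** The assumptions of Proposition 1 pass from $Y$ to $Y_+^\kappa$, with index $\kappa\gamma$. Under those assumptions, both theorems therefore extend to any $\gamma>0$ with a known upper bound, after a power transformation.

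## 4 Extreme expectile estimation

In this section and the next, $(\widehat k,\widehat\ell,\widehat\gamma)$ is the output of either procedure, with $\widehat k=k_n$ for the first. The sequences $k_n$ and $\eta_n$ are those of the corresponding theorem.

Weissman's formula continues the tail by a straight line on the logarithmic scale. We continue it by repeating one observed piece. Set $g^\star=\widetilde g$ on $(-\infty,t_{\widehat k}]$, and
$$g^\star(t+j\widehat\ell)=\widetilde g(t)+j\widehat\ell\,\widehat\gamma\qquad\text{for }t\in[t_{\widehat k},t_{\widehat k}+\widehat\ell),\ \ j=0,1,2,\dots$$
By the definition of $\widehat\gamma$, the pieces join continuously. Hence $g^\star$ is nondecreasing and 1-Lipschitz. Put $\zeta^\star(\omega)=\exp g^\star(-\log\omega)$.

When $\xi_\tau>0$, equation (1) says that $\xi_\tau$ is the common value of $\zeta(\omega)$ and $m+\omega\zeta(\omega)/\omega_\tau$ at their crossing point. This suggests the estimator
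$$\xi^\star_\tau=\inf_{\omega>0}\max\Big\{\zeta^\star(\omega),\ \overline Y_n+\frac{\omega\,\zeta^\star(\omega)}{\omega_\tau}\Big\}. \tag{4}$$

**Theorem 3.** *Under the conditions of Theorem 1 or Theorem 2, there is $c\in(0,1)$ such that, uniformly over $\mathcal S(a)$,*
$$\sup_{0<p\le ck_n/n}\ \frac{|\log(\xi^\star_{1-p}/\xi_{1-p})|}{\log\{k_n/(np)\}}=\mathrm O_{\mathbb P}(\eta_n).$$

When $a(t_{k_n})=\mathrm O(k_n^{-1/2})$, the first procedure has the same rate as in Theorem 5 of [8]. Here the bound holds simultaneously at all extreme levels. It does not need regular variation, $\rho<0$, or a bound on $\sqrt{k_n}/q_{1-k_n/n}$.

## 5 Estimation of tail Expected Shortfall

Rockafellar and Uryasev [20] showed that $\mathrm{QES}_{1-p}=\min_u\{u+\pi(u)/p\}$. Substituting $u=\zeta(\omega)$ leads to the first of the two estimators
$$\mathrm{QES}^\star_{1-p}=\inf_{\omega>0}\Big(1+\frac\omega p\Big)\zeta^\star(\omega),\qquad \mathrm{XES}^\star_{1-p}=\frac1p\int_0^p\xi^\star_{1-s}\,ds . \tag{5}$$
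They do not use the asymptotic ratios between ES, quantiles and expectiles, which need not exist in our model.

**Theorem 4.** *Theorem 3 remains true with $(\xi^\star,\xi)$ replaced by $(\mathrm{QES}^\star,\mathrm{QES})$ or by $(\mathrm{XES}^\star,\mathrm{XES})$.*

**Remark 3.** For the first procedure, independence enters only through the variances of $\overline F_n(y)$ and $\overline Y_n$. Theorem 1, and Theorems 3 and 4 for that procedure, thus also hold for stationary sequences whose maximal correlation coefficients have a bounded sum.

## 6 Optimality

Call $\epsilon_n$ a *lower bound* for estimating $T$ over a class if, for some $c'>0$,
$$\liminf_{n\to\infty}\ \inf_{\widehat T}\ \sup_F\ \mathbb P(|\widehat T-T|\ge c'\epsilon_n)\ge1/4 .$$

For an integer $r\ge1$, let $\mathcal Q_r$ be the class of distributions such that
$$\log U(e^t)=\gamma t+\Theta(t,\sqrt2\,t),\qquad t>0 .$$
Here $\gamma\in[\underline\gamma,\overline\gamma]$, the function $\Theta$ is 1-periodic in each variable, and its partial derivatives of order at most $r$ are bounded by $\underline\gamma/3$. These tails are modulated by two known incommensurable periods.

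**Theorem 5.** *Let $\beta>0$, let $L$ be large enough, and put $k_n=\lfloor n^{2\beta/(2\beta+1)}\rfloor$.*

*(i) Over $\mathcal S_\beta$, the sequence $k_n^{-1/2}$ is a lower bound for $\gamma$. If $p_n\le ck_n/n$ with $c$ small enough, then $k_n^{-1/2}\log\{k_n/(np_n)\}$ is a lower bound for the logarithm of each of $\xi_{1-p_n}$, $\mathrm{QES}_{1-p_n}$ and $\mathrm{XES}_{1-p_n}$.*

*(ii) For every $p_n\to0$, the constant sequence $1$ is a lower bound for $\log q_{1-p_n}$ over $\mathcal S_\beta$.*

*(iii) Over $\mathcal Q_r$, the sequence $(\log n)^{-r-1}$ is a lower bound for $\gamma$.*

Part (i) is of classical type [10, 11] and shows that Theorems 1, 3 and 4 are rate optimal over $\mathcal S_\beta$. Part (ii) is caused by jumps of the quantile function, which expectiles and ES integrate out. Part (iii) shows that one unknown period costs nothing in rate, while two known periods can rule out every polynomial rate.

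## 7 Applications to rounded and heaped data

Let the true loss $X\ge1$ have a Pareto-type tail,
$$\overline F_X(x)=c_X\,x^{-1/\gamma}\{1+\mathrm O(x^{-\beta/\gamma})\},\qquad 0<\gamma<1/2,\ \ \beta>0, \tag{6}$$
and let $Y$ be its recorded value.

**Proposition 4.** *Let $D,\delta>0$, and consider the following mechanisms.*

*(a) Unbiased errors: $\mathbb E(Y\mid X)=X$ and $|Y-X|\le DX^{1-\delta/\gamma}$.*

*(b) Rounding: $Y$ is a point nearest to $X$ in a grid $u_j\uparrow\infty$ with $u_{j+1}-u_j\le Du_j^{1-\delta/\gamma}$ for large $j$.*

*(c) Heaping in a base $b>1$: $Y=R(X,W)$, where $W$ is independent of $X$, the map $R(\cdot,w)$ is nondecreasing on $(0,\infty)$, $R(bx,w)=bR(x,w)$, and $1/D\le R(1,w)\le D$.*

*Then $Y$ satisfies $\mathcal S(\gamma,\lambda,a)$ for some $\lambda$, with $a(t)=\mathrm O(e^{-\sigma t})$. Here $\sigma=\min(\beta,2\delta)$ in cases (a) and (b), and $\sigma=\beta$ in case (c). The same holds for finite mixtures of these mechanisms with a common base, with the smallest $\sigma$.*

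Rounding to integers is case (b) with $\delta=\gamma$. Case (c) allows a random number of significant digits and rounding up or down. The estimators need to know neither the mechanism nor the base.

For a minimax statement, let $\mathcal R(\beta,\delta)$ be the class of laws of $(X,Y)$ with $X\ge1$ and $\mathbb E(Y\mid X)=X$ such that, for some $\gamma\in[\underline\gamma,\overline\gamma]$ and $c_X\in[1/2,2]$,
$$\Big|\frac{\overline F_X(x)}{c_Xx^{-1/\gamma}}-1\Big|\le x^{-\beta/\gamma}\ \text{ for }x\ge8,\qquad |Y-X|\le\tfrac12X^{1-\delta/\gamma}.$$
The value $\beta=\infty$ means an exact Pareto tail above $8$, and $\delta=\infty$ means $Y=X$. Only $Y$ is observed.

We consider two further estimators. They are the mean-free versions of the integral tail index estimator of [8] and of the usual conversion from expectiles to quantiles:
$$\check\gamma_k=\int_0^1\log\frac{\widetilde\zeta(sk/n)}{\widetilde\zeta(k/n)}\,ds,\qquad q^\star_{1-p}=(\widehat\gamma^{-1}-1)^{\widehat\gamma}\,\zeta^\star(p).$$

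**Theorem 6.** *Let $\beta,\delta\in(0,\infty]$ with $\sigma=\min(\beta,2\delta)<\infty$. Put $k_n=\lfloor n^{2\sigma/(2\sigma+1)}\rfloor$, use the procedure of Theorem 1, and let $p_n\le ck_n/n$ with $c$ small enough.*

*(i) Uniformly over $\mathcal R(\beta,\delta)$, both $\widehat\gamma$ and $\check\gamma_{k_n}$ have error $\mathrm O_{\mathbb P}(n^{-\sigma/(2\sigma+1)})$. At level $1-p_n$, the estimators $q^\star$, $\xi^\star$, $\mathrm{QES}^\star$ and $\mathrm{XES}^\star$ estimate the risk measures of the true loss $X$ with logarithmic error*
$$\mathrm O_{\mathbb P}\big(n^{-\sigma/(2\sigma+1)}\log\{k_n/(np_n)\}\big).$$

*(ii) These rates are lower bounds over $\mathcal R(\beta,\delta)$.*

The factor $2$ in $2\delta$ therefore cannot be improved, even if the true tail is exactly Pareto. The Hill estimator $\widehat\gamma^H_k=k^{-1}\sum_{i=1}^k\log(Y_{n-i+1,n}/Y_{n-k,n})$ misses this factor.

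**Theorem 7.** *Let $k_n\to\infty$ be deterministic, with $k_n/n\to0$.*

*(i) Let $\beta\in(0,\infty]$, $0<\delta<\infty$ and $\epsilon_n=\mathrm o(n^{-\delta/(2\delta+1)})$. Then*
$$\sup_{\mathcal R(\beta,\delta)}\mathbb P(|\widehat\gamma^H_{k_n}-\gamma|>\epsilon_n)\to1 .$$

*(ii) Let $Y$ be a standard Pareto variable rounded to a fixed number of significant decimal digits. If $k_{n+1}/k_n\to1$, then $\widehat\gamma^H_{k_n}$ does not converge in probability to any constant.*

**Remark 4.** Whenever $\beta>\delta$, the expectile ingredient of the expectHill estimator, in its mean-free form, is minimax, while the Hill ingredient is polynomially slower. The reason is that $\widehat\gamma^H_k$ contains a single unaveraged order statistic. We do not claim that expectiles are the only remedy. The kernel estimators of Csörgő *et al.* [7] also average over thresholds, and we have not studied them here.

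## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line and are uniform over the class considered.

Put $\gamma_-=\underline\gamma-a_0>0$ and $\gamma_+=\overline\gamma+a_0<1/2$. Let $F\in\mathcal S(a)$, $t\ge0$ and $a(t)\le a_0$. Splitting $s\ge0$ into whole periods and a remainder gives
$$\gamma_-s-\overline\lambda\le g(t+s)-g(t)\le\gamma_+s+\overline\lambda . \tag{7}$$
Since $a\to0$, the upper bound also holds at $t=0$ with a larger constant.

We have $\mathbb EY_+\le\zeta(1)+\pi(\zeta(1))=2\zeta(1)$. Consequently
$$\mathbb EY_+^2=2\int_0^\infty\pi(u)\,du\le4\zeta(1)^2+2\sum_{j\ge0}e^{-j}\zeta(e^{-j})\zeta(e^{-j-1})\le C\zeta(1)^2 .$$
It follows that, uniformly over $\mathcal S(a)$,
$$|m|\le C_1\zeta(1),\qquad \overline Y_n-m=\zeta(1)\,\mathrm O_{\mathbb P}(n^{-1/2}). \tag{8}$$

### A.1 Proofs for Section 2

**Proof of Proposition 1.** (i) Let $u=\zeta(e^{-t})$ and $b=e^{\gamma\lambda}$. From $e^{-t}u=\pi(u)\ge e^{-t}\{U(e^t)-u\}$ we get $u\ge U(e^t)/2$. By the assumption on $U$, there is $B$ such that $u\ge U(e^{t-B})$ for large $t$.

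Put $\epsilon=a_U(t-B)$ and $s_0=e^{B-t}$. For every $x$,
$$\pi(x)=e^{-\lambda}\int_0^{e^\lambda}\{U(e^\lambda/s)-x\}_+\,ds .$$
For $s\le s_0$, the ratio $U(e^\lambda/s)/U(1/s)$ lies between $be^{-\epsilon}$ and $be^\epsilon$.

Take $x=be^\epsilon u$. The integrand vanishes for $s\ge s_0$, so $\pi(x)\le e^{-\lambda}be^\epsilon\pi(u)=e^{-t-\lambda}x$. Now take $x=be^{-\epsilon}u$. Keeping only $s\le s_0$ gives $\pi(x)\ge e^{-t-\lambda}x$. Hence $\zeta(e^{-t-\lambda})$ lies between $be^{-\epsilon}u$ and $be^\epsilon u$.

(ii) Fix a continuity point $x_1$ of $\nu$. Then $\overline F(A_{j+1}x_1)/\overline F(A_jx_1)\to e^{-\lambda}$. Iterating this, and using $A_{j+1}/A_j\to e^{\gamma\lambda}$ with $1/\gamma>2$, gives $n_j\overline F(A_jx)\le Cx^{-2}$ for $x\ge x_1$ and large $j$. By dominated convergence,
$$n_j\pi(A_ju)/A_j\to\int_u^\infty\nu(x)\,dx\qquad\text{for every }u>0 .$$
By monotonicity, the roots of the equations $n_j\pi(A_ju)/A_j=e^{-s}u$ converge. Thus $g(\log n_j+s)-\log A_j$ has a limit for each $s$. The convergence is locally uniform because $g$ is 1-Lipschitz.

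Write a large $t$ as $\log n_j+s$ with $0\le s\le\lambda+1$. Then $t+\lambda=\log n_{j+1}+s+\mathrm o(1)$, so
$$g(t+\lambda)-g(t)=\log(A_{j+1}/A_j)+\mathrm o(1)\to\gamma\lambda .\qquad\square$$

**Proof of Proposition 2.** Let $\omega=e^{-t}$ and $u=\zeta(\omega)$, and let $\widetilde\pi$ be the empirical version of $\pi$. The function $x\mapsto\omega x-\widetilde\pi(x)$ has slope at least $\omega$. It vanishes at $\widetilde\zeta(\omega)$ and equals $\pi(u)-\widetilde\pi(u)$ at $u$. Hence
$$|\widetilde\zeta(\omega)-u|\le|\widetilde\pi(u)-\pi(u)|/\omega\le uV(t).$$
When $t$ increases by $s$, the integral in $V$ decreases and its denominator $e^{-t}\zeta(e^{-t})$ is multiplied by at least $e^{-s}$. This proves $V(t+s)\le e^sV(t)$.

If $V(t)\le1/2$, then $|\widetilde g(t)-g(t)|\le2V(t)$. This gives (2) when $V(t)$ and $V(t+s)$ are both at most $1/2$. Otherwise (2) holds because its left-hand side is at most $s$.

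Finally, let $u_j=\zeta(e^{-t-j})$. By the Cauchy–Schwarz inequality and (7),
$$\int_u^\infty\overline F^{1/2}\,dy\le\sum_{j\ge0}\sqrt{u_{j+1}\pi(u_j)}\le Cue^{-t/2}\sum_{j\ge0}e^{(\gamma_+-1/2)j}\le Ce^{t/2}\pi(u).$$
The last two claims follow from $\mathbb E|\overline F_n-\overline F|\le(\overline F/n)^{1/2}$ and from the definition of $Z_n$. $\square$

**Proof of Proposition 3.** Write $a_*=a(t_*)$. Let $\vartheta$ be the $\lambda$-periodic function equal to $g(t)-\gamma t$ on $[t_*,t_*+\lambda)$. Put $\varrho(t)=g(t)-\gamma t-\vartheta(t)$. For $t\ge t_*$,
$$|\varrho(t)|\le a_*\lfloor(t-t_*)/\lambda\rfloor\le a_*(t-t_*)/\lambda .$$
For $t\in[t_*,t_*+\lambda)$ we have $\varrho(t)=0$ and $|\varrho(t+\ell)|\le2a_*\ell$. Therefore
$$|\vartheta(t+\ell)-\vartheta(t)-(\theta-\gamma)\ell|\le\epsilon+2a_*\ell . \tag{9}$$
The left-hand side is $\lambda$-periodic, so (9) holds for all real $t$.

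The function $\vartheta(t+\ell)-\vartheta(t)$ has mean zero over a period. Averaging (9) thus gives the first claim.

For the second, let $j\ge1$ and add (9) at $t,t+\ell,\dots,t+(j-1)\ell$. Then use $|\varrho(t)|+|\varrho(t+j\ell)|\le a_*(j+2)\ell\le3a_*j\ell$. $\square$

### A.2 Proofs for Sections 3–5

Put $t_*=\log(n/k_n)$. For both procedures we prove, along with the result on $\widehat\gamma$, that uniformly over $\mathcal S(a)$
$$\sup_{t\ge t_*}\frac{|g^\star(t)-g(t)|}{1+t-t_*}=\mathrm O_{\mathbb P}(\eta_n). \tag{10}$$

**Proof of Theorem 1.** Write $k=k_n$. By Proposition 2, the event $\{V(t_*)\le w/\sqrt k\}$ has probability at least $1-C/w$ for large $n$. We work on this event and let constants depend on $w$.

By (2), for $t\ge t_*$,
$$|\widetilde g(t+\lambda)-\widetilde g(t)-\gamma\lambda|\le a(t_*)+Ce^{t-t_*}/\sqrt k .$$
Applying this at $t$ and at $t_*$ shows that the criterion (3) is at most $C\eta_n$ at $\ell=\lambda$. The same is then true at $\widehat\ell$. Hence
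$$e^{\widehat\ell}/\sqrt k\le C\eta_n,\qquad \Delta_k(\widehat\ell,t)\le C\eta_n\ \text{ for }t\in[t_*,t_*+\lambda].$$
On $[t_*,t_*+\lambda+\widehat\ell]$ we have $V\le e^{\lambda+\widehat\ell}w/\sqrt k\le C\eta_n$. For large $n$, this gives $|\widetilde g-g|\le C\eta_n$ on that interval.

Proposition 3 therefore applies with $\ell=\widehat\ell$, $\theta=\widehat\gamma$ and $\epsilon=C\eta_n$. Its first conclusion proves the theorem. Its second conclusion, together with $g^\star=\widetilde g$ on $[t_*,t_*+\widehat\ell]$, proves (10). $\square$

**Proof of Theorem 2.** For fixed $w$, the integer $k=\lceil wr_n^2\rceil$ satisfies $4\sqrt k\,a(t_k)\le r_n$ for large $n$. Hence $\eta_n\to0$, and $a(t_*)\le\eta_n/4\le a_0$ eventually.

Let $G_n$ be the empirical distribution function of a uniform sample. Jaeschke [13] proved that
$$\frac1{\sqrt{2\log\log n}}\ \sup_{0<s<1}\frac{\sqrt n\,|G_n(s)-s|}{\sqrt{s(1-s)}}\to1\quad\text{in probability.}$$
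By the quantile transformation, the event $\{Z_n\le2\sqrt{\log\log n}\}$ has probability tending to one, uniformly in $F$. We work on this event.

By Proposition 2, for $t\ge t_*$,
$$|\widetilde g(t+\lambda)-\widetilde g(t)-\gamma\lambda|\le a(t_*)+C'\sqrt{e^t\log\log n/n},$$
where $C'$ depends only on $\underline\gamma,\overline\gamma,\overline\lambda$. Apply this at $t$ and at $t_*$. With $M_0=\max(4C',e^{\overline\lambda})$, the pair $(k_n,\lambda)$ is admissible. Hence $\widehat k\ge k_n$.

Admissibility of $(\widehat k,\widehat\ell)$ gives $\Delta_{\widehat k}(\widehat\ell,t)\le C\eta_n$ on $[t_*,t_*+\lambda]$.Since $e^{\widehat\ell/2}\le M_n$, Proposition 2 gives $V\le C\eta_n$ on $[t_*,t_*+\lambda+\widehat\ell]$. Thus $|\widetilde g-g|\le C\eta_n$ on that interval. Proposition 3 applies with $\epsilon=C\eta_n$ and proves the bound on $\widehat\gamma$. Over $\mathcal S_\beta$, $k_n$ has order $(r_nn^\beta)^{2/(2\beta+1)}$, which gives the stated rate.

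For (10), take $t\in[t_*,t_*+\widehat\ell)$ and step back by multiples of $\widehat\ell$ to the interval $[t_{\widehat k},t_{\widehat k}+\widehat\ell)$. Admissibility yields
$$|g^\star(t)-\widetilde g(t)|\le\sum_{j\ge1}r_n\sqrt{e^{t-j\widehat\ell}/n}\le\eta_n\sum_{j\ge0}e^{-j/2}\le3\eta_n .$$
As $g^\star(t+j\widehat\ell)=g^\star(t)+j\widehat\ell\,\widehat\gamma$, the second part of Proposition 3 gives (10). $\square$

Theorems 3 and 4 follow from (8), (10) and the next deterministic lemma.

**Lemma 1.** *There are constants $c,C,\eta_0>0$ with the following property. Let $F\in\mathcal S(a)$, $t_*\ge0$, $a(t_*)\le a_0$ and $\eta\le\eta_0$. Suppose that $g^\star$ is nondecreasing and 1-Lipschitz, and that*
$$|g^\star(t)-g(t)|\le\eta(1+t-t_*)\ \text{ for }t\ge t_*,\qquad|\overline Y_n-m|\le\eta\,\zeta(1).$$
*Then, for all $p\le ce^{-t_*}$, the three estimators in (4) and (5) at level $1-p$ have logarithmic error at most $C\eta H_p$, where $H_p=\log(e^{-t_*}/p)$.*

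*Proof. Quantile-based ES.* By (7), there is a constant $B$ such that, for $p\le e^{-t_*-B-1}$,
$$\zeta(pe^{-B})\ge4\zeta(p),\qquad e^B\zeta(pe^B)\ge4\zeta(p).$$
Let $\Phi(\omega)=(1+\omega/p)\zeta(\omega)$, define $\Phi^\star$ likewise, and put $I=[pe^{-B},pe^B]$.

Monotonicity of $\zeta(\omega)$ and of $\omega\zeta(\omega)$ gives $\Phi\ge4\zeta(p)$ outside $I$, whereas $\Phi(p)=2\zeta(p)$. So $\Phi$ attains its minimum in $I$. The convex function $u+\pi(u)/p$ then attains its minimum over $(0,\infty)$, and this minimum is global. Thus $\min\Phi=\mathrm{QES}_{1-p}$.

On $I$ we have $|\log(\zeta^\star/\zeta)|\le\epsilon:=C\eta H_p$. The same monotonicity holds for $\zeta^\star$ and gives $\Phi^\star\ge4e^{-\epsilon}\zeta(p)$ outside $I$. Hence $|\log(\inf\Phi^\star/\min\Phi)|\le\epsilon$.

*Expectile.* By (7), choose a constant $B_1$ with $\zeta(e^{-t_*-B_1})\ge20(C_1+1)\zeta(1)$. Take $\eta_0\le1/(1+B_1)$. By monotonicity, for every $\omega\le e^{-t_*-B_1}$,
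$$\zeta(\omega)\ge20|m|,\qquad \zeta^\star(\omega)\ge7\max\{|m|,|\overline Y_n|,\zeta(1)\}.$$
Write $w=\omega_{1-p}$ and $\xi=\xi_{1-p}$, and take $c$ so small that $2w\le e^{-t_*-B_1}$.

The function $u\mapsto w(u-m)-\pi(u)$ has slope at least $w$, vanishes at $\xi$, and equals $-wm$ at $\zeta(w)$. Therefore
$$|\xi-\zeta(w)|\le|m| . \tag{11}$$
By (1), $\xi=\zeta(\omega')$ with $\omega'=w(1-m/\xi)\in[w/2,2w]$. Put $u^\star=\zeta^\star(\omega')$, so that $\epsilon':=|\log(u^\star/\xi)|\le C\eta H_p$.

One entry of the maximum in (4) is nonincreasing in $\omega$ and the other is nondecreasing. Hence $\xi^\star_{1-p}$ lies between their values at $\omega'$, namely
$$u^\star\qquad\text{and}\qquad u^\star\big(1+\overline Y_n/u^\star-m/\xi\big).$$
We have $|\overline Y_n/u^\star-m/\xi|\le\min(2/7,\ \eta+\epsilon')$. The logarithmic error is thus at most $\epsilon'+2(\eta+\epsilon')\le C_2\eta H_p$.

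*Expectile-based ES.* Let $\mu$ be the probability measure on $(0,p)$ with density proportional to $\xi_{1-s}$. By (7) and (11), $1\le\xi_{1-s}/\xi_{1-p}\le C(p/s)^{1/2}$. Hence, for $0\le z\le1/4$,
$$\int(p/s)^z\,d\mu\le1+Cz,\qquad\int(p/s)^{-z}\,d\mu\ge(1+Cz)^{-1},$$
where the second bound follows from Jensen's inequality. Now
$$\frac{\mathrm{XES}^\star_{1-p}}{\mathrm{XES}_{1-p}}=\int\frac{\xi^\star_{1-s}}{\xi_{1-s}}\,d\mu,\qquad H_s=H_p+\log(p/s).$$
Take $\eta_0\le1/(4C_2)$ and $z=C_2\eta$ to conclude. $\square$

### A.3 Upper bounds for Section 7

**Proof of Proposition 4.** Put $d=\delta/\gamma$. We show that in each case
$$\pi_Y(u)=u^{1-1/\gamma}\,\Pi(u)\{1+\mathrm O(u^{-\sigma/\gamma})\}. \tag{12}$$
In cases (a) and (b), $\Pi$ is the constant $c_X\gamma/(1-\gamma)$. In case (c), $\Pi$ is bounded away from $0$ and $\infty$, and $\Pi(bu)=\Pi(u)$. Note that (6) also holds for $\mathbb P(X\ge x)$.

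(a) We have
$$0\le(Y-u)_+-(X-u)_+-\mathbb 1\{X>u\}(Y-X)\le|Y-X|\,\mathbb 1\{|X-u|\le|Y-X|\}.$$
The linear term has mean zero. For large $u$, the event on the right forces $X\in[u/2,2u]$ and $|X-u|\le|Y-X|\le Cu^{1-d}$. By (6), its probability is $\mathrm O\{u^{-1/\gamma}(u^{-d}+u^{-\beta/\gamma})\}$. Thus
$$\pi_Y(u)-\pi_X(u)=u^{1-1/\gamma}\,\mathrm O(u^{-2d}+u^{-\beta/\gamma}).$$
Integrating (6) now gives (12).

(b) Let $x_j$ be the midpoint of $[u_j,u_{j+1})$. On this cell, $\overline F_Y=c_Xx_j^{-1/\gamma}\{1+\mathrm O(x_j^{-\beta/\gamma})\}$. The midpoint rule integrates $y^{-1/\gamma}$ over the cell with relative error $\mathrm O(u_j^{-2d})$. The incomplete cell containing $u$ adds an error $\mathrm O(u^{1-d}\cdot u^{-1/\gamma-d})$. Summing over cells gives (12).

(c) The set $\{x:R(x,w)>y\}$ is a half-line. Its endpoint $x(y,w)$ satisfies $x(by,w)=bx(y,w)$, and $x(y,w)/y$ is bounded away from $0$ and $\infty$. Hence
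$$\overline F_Y(y)=c_X\,\mathbb E\{x(y,W)^{-1/\gamma}\}\{1+\mathrm O(y^{-\beta/\gamma})\},$$
and integration gives (12).

The form (12) is preserved by finite mixtures with a common base. It remains to pass from $\pi_Y$ to $g$.

Take $b=e^\gamma$ if $\Pi$ is constant. Otherwise replace $b$ by a power if needed, so that $\lambda=(\log b)/\gamma\ge1$. By (12), $u=\zeta(e^{-t})$ has order $e^{\gamma t}$, and
$$\pi_Y(bu)/(bu)=e^{-t-\lambda+\epsilon}\qquad\text{with }\epsilon=\mathrm O(e^{-\sigma t}).$$
This says that $g(t+\lambda-\epsilon)=g(t)+\gamma\lambda$. The Lipschitz property of $g$ concludes the proof. $\square$

**Proof of Theorem 6(i).** The bounds in case (a) are uniform over $\mathcal R(\beta,\delta)$. Solving (12) shows that both $g_Y$ and $g_X$ equal
$$\gamma t+\gamma\log\frac{c_X\gamma}{1-\gamma}+\mathrm O(e^{-\sigma t}). \tag{13}$$
In particular, the laws of $X$ and $Y$ belong to $\mathcal S_\sigma$, with $\lambda=1$ and a common $L$.

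Theorem 1 gives the rate of $\widehat\gamma$. By (13), the bound (10) also holds with $g_X$ in place of $g_Y$. Since $\mathbb EX=\mathbb EY$, Lemma 1 applies to the law of $X$ and gives the rates of $\xi^\star$, $\mathrm{QES}^\star$ and $\mathrm{XES}^\star$.

The rate of $q^\star$ follows because the quantiles of $X$ satisfy
$$\log q_{1-p}=g_X(-\log p)+\gamma\log(\gamma^{-1}-1)+\mathrm O(p^\sigma).$$

Finally, $\check\gamma_k=\int_0^\infty e^{-s}\{\widetilde g(t_k+s)-\widetilde g(t_k)\}\,ds$. By (13) and Proposition 2,
$$\mathbb E|\check\gamma_k-\gamma|\le C(k/n)^\sigma+\frac C{\sqrt k}\int_0^\infty(1+s)e^{-s/2}\,ds .\qquad\square$$

### A.4 Lower bounds

We use the two-point argument. Suppose that two sample laws are within total variation distance $1/2$ and that their targets differ by at least $2\epsilon$. Then every estimator errs by at least $\epsilon$ with probability at least $1/4$ under one of them.

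**Proof of Theorem 6(ii).** Let $\alpha=1/\underline\gamma$. For a small constant $\varepsilon>0$, put
$$t_*=\frac{\log n}{2\sigma+1},\qquad v_*=\frac{t_*}\alpha,\qquad u_*=e^{v_*},\qquad\eta=\varepsilon e^{-\sigma t_*}.$$
Note that $\eta v_*\to0$.

*Step 1: three distributions.* Let $X_1$ be standard Pareto, with density $f_1(u)=\alpha u^{-\alpha-1}$ and $\pi_1(u)=u^{1-\alpha}/(\alpha-1)$ for $u\ge1$.

For a smooth $\phi$ vanishing on $[0,1]$, consider $\pi_\phi(u)=\pi_1(u)e^{\eta\phi(v)}$, where $v=\log u$. When $\eta|\phi'|\le1$,
$$-\pi_\phi'(u)=u^{-\alpha}e^{\eta\phi}\Big(1-\frac{\eta\phi'}{\alpha-1}\Big),\qquad \pi_\phi''(u)=f_1(u)e^{\eta\phi}\{1+\mathrm O(\eta|\phi'|+\eta|\phi''|)\}. \tag{14}$$
Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set
$$\phi_2(v)=\psi(v-v_*+2)(v-v_*),\qquad \phi_3(v)=\psi(v)(v-v_*).$$
For large $n$, (14) defines variables $X_2,X_3\ge1$. We write $f_i$ for their densities and $\pi_i=\pi_{\phi_i}$. All three variables have the same mean, and $f_3\ge f_1/2$.

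Above $e^2$, the variable $X_3$ has the exact Pareto tail $c_3u^{-(\alpha-\eta)}$, with $c_3\to1$. The variable $X_2$ has the same tail above $u_*$. Moreover,
$$0\le\pi_2(u)-\pi_3(u)\le\eta\,(v_*-v)_+\,\pi_1(u). \tag{15}$$

The densities $f_2$ and $f_1$ agree for $v\le v_*-1$. Beyond that point, (14) gives
$$|f_2/f_1-1|\le C\eta(2+v-v_*)e^{\eta(v-v_*)_+}.$$
The $\chi^2$-divergence of $X_2$ from $X_1$ is therefore at most $C\eta^2e^{-t_*}=C\varepsilon^2/n$. For small $\varepsilon$, samples of size $n$ from $X_1$ and $X_2$ are within total variation distance $1/2$.

*Step 2: the case $\sigma=\beta$.* By (14), for $v\le v_*$,
$$\Big|\frac{\overline F_{X_2}(u)}{c_3u^{-(\alpha-\eta)}}-1\Big|\le C\eta(1+v_*-v)\le C\eta\,e^{\alpha\beta(v_*-v)}=C\varepsilon u^{-\alpha\beta}.$$
So $X_1$ and $X_2$, observed without error, belong to $\mathcal R(\beta,\delta)$ for small $\varepsilon$.

*Step 3: the case $\sigma=2\delta$.* We show that unbiased rounding can make $X_3$ look exactly like a rounded $X_2$.

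Let $d=\alpha\delta$. Choose $0<\kappa\le1/12$ with $(1+\kappa)^{|1-d|}\le2$. Define a grid by
$$u_0=1,\qquad u_{j+1}=u_j+h_j,\qquad h_j=\kappa u_j^{1-d}.$$
Then $u_j\to\infty$ and $h_{j+1}/h_j\in[1/2,2]$.

Let $G$ send each point of a cell at random to one of the cell's endpoints, preserving its mean. The function $(y-u_i)_+$ is affine on every cell, so $G$ leaves every value $\pi(u_i)$ unchanged. These values determine a law on the grid.

The variable $G(X_3)$ has mass $m_j\ge ch_jf_1(u_j)$ at $u_j$. For each $j\ge1$, move a fraction $\theta_j$ of this mass to $u_{j-1}$ and $u_{j+1}$, again preserving the mean. This raises $\pi(u_j)$ by
$$\theta_jm_j\frac{h_{j-1}h_j}{h_{j-1}+h_j}$$
and leaves $\pi$ unchanged at the other grid points. Any increase between $0$ and $cu_j^{-2d}\pi_1(u_j)$ can be obtained in this way.

By (15) and the inequality $(v_*-v)_+\le e^{2d(v_*-v)}/(2d)$,
$$0\le\pi_2(u_j)-\pi_3(u_j)\le\frac{\varepsilon}{2d}\,u_j^{-2d}\pi_1(u_j).$$
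Also $\pi_2(u_0)=\pi_3(u_0)$. For small $\varepsilon$, we can therefore choose the $\theta_j$ so that the resulting variable $Y_3$ has the law of $G(X_2)$.

We have $\mathbb E(Y_3\mid X_3)=X_3$. If $X_3\in[u_j,u_{j+1}]$, then
$$|Y_3-X_3|\le3h_j\le\tfrac12X_3^{1-d}\le\tfrac12X_3^{1-\delta(\alpha-\eta)} .$$
Thus $(X_3,Y_3)$ and $(X_1,G(X_1))$ both belong to $\mathcal R(\infty,\delta)\subset\mathcal R(\beta,\delta)$. Applying $G$ cannot increase total variation distance, so their observed samples are within distance $1/2$.

*Step 4: separation of the targets.* Let $i=2$ in Step 2 and $i=3$ in Step 3. The tail indices of $X_i$ and $X_1$ differ by at least $\eta/\alpha^2$.

Put $H=\log(e^{-t_*}/p)$, and assume that $H$ exceeds a large constant. The quantiles $q^{(i)}$ and $q^{(1)}$ at level $1-p$ satisfy
$$\log\frac{q^{(i)}}{q^{(1)}}=\frac{H+\log\{1-\eta/(\alpha-1)\}}{\alpha-\eta}-\frac H\alpha\ge\frac{\eta H}{2\alpha^2}.$$

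For the expectiles, (11) gives $\xi^{(1)}\ge cp^{-1/\alpha}\ge\max(2m,u_*e^{H/(2\alpha)})$. Hence $\pi_i\ge e^{\eta H/(2\alpha)}\pi_1$ on $[\xi^{(1)},\infty)$. On this half-line, the derivative of $\log\{\pi_1(u)/(u-m)\}$ with respect to $\log u$ is at least $-(\alpha+1)$. Equation (1) then gives
$$\log\frac{\xi^{(i)}}{\xi^{(1)}}\ge\frac{\eta H}{2\alpha(\alpha+1)} .$$

Both lower bounds increase as $p$ decreases, so they carry over to QES and XES by integration. Since $e^{-t_*}\sim k_n/n$, the proof is complete. $\square$

**Proof of Theorem 5.** (i) By (13), the laws in $\mathcal R(\beta,\infty)$ belong to $\mathcal S_\beta$ for large $L$. Apply Theorem 6(ii).

(ii) Fix $\gamma\in[\underline\gamma,\overline\gamma]$ and let $E$ be standard exponential. Put $Y_z=\exp(\gamma\lfloor E+z\rfloor)$ for $z\in[0,3]$. Then $\pi(e^\gamma u)=e^{\gamma-1}\pi(u)$ for $u\ge e^{3\gamma}$. All these laws therefore belong to $\mathcal S_\beta$, with $\lambda=1$, for large $L$.

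Choose $z\in[1,2)$ such that $z-\log p_n$ is an integer. The $(1-p_n)$-quantiles of $Y_{z+n^{-2}}$ and $Y_{z-n^{-2}}$ differ by the factor $e^\gamma$. Samples generated from the same exponential variables coincide with probability $1-\mathrm O(1/n)$.

(iii) Let $T=2\log n$. Choose a smooth $\varphi$ supported in $[-1,T+1]$, with $\varphi(t)=t$ on $[0,T]$ and with derivatives of order at most $r$ bounded by $CT$. Fix a smooth $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Put
$$\Theta_0(x,y)=\eta\,\varphi(x)\,\chi\big(20T(y-\sqrt2\,x)\big),\qquad\Theta(x,y)=\sum_{(i,j)\in\mathbb Z^2}\Theta_0(x+i,y+j).$$
Since $|j-\sqrt2\,i|\ge1/(4|i|)$ for $i\ne0$, the terms have disjoint supports when $T\ge2$.

It follows that $\Theta(t,\sqrt2\,t)=\eta t$ on $[0,T]$, and that the derivatives of $\Theta$ of order at most $r$ are bounded by $C\eta T^{r+1}$. With $\eta=cT^{-r-1}$, the pairs $(\underline\gamma,\Theta)$ and $(\underline\gamma+\eta,0)$ define two laws in $\mathcal Q_r$. Their functions $U$ agree on $(1,n^2]$, so their samples can be coupled to coincide with probability at least $1-1/n$. $\square$

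**Proof of Theorem 7.** Write $k=k_n$ and $\log_+=\max(\log,0)$. Suppose that $u=u_n$ is an atom of a positive variable $Y$, whose law may depend on $n$, and that:

- both $k-n\mathbb P(Y>u)$ and $n\mathbb P(Y\ge u)-k$ are positive and of larger order than $\sqrt k$;
- both $\mathbb P(Y\ge u)$ and $\mathbb E\log_+^2(Y/u)$ are $\mathrm O(k/n)$.

By Chebyshev's inequality, $Y_{n-k,n}=u$ with probability tending to one. On that event, $\widehat\gamma^H_k=k^{-1}\sum_{i=1}^n\log_+(Y_i/u)$. Hence
$$\widehat\gamma^H_k=\frac nk\,\mathbb E\log_+(Y/u)+\mathrm O_{\mathbb P}(k^{-1/2}). \tag{16}$$

(i) Let $X$ be standard Pareto with index $\gamma\in[\underline\gamma,\overline\gamma]$, and put $z=(k/n)^\delta/10$. By passing to subsequences, we may assume that $z\sqrt k$ is either bounded or tends to infinity.

In the first case, $\epsilon_n\sqrt k\to0$. Take $Y=X$. Then $\widehat\gamma^H_k$ is distributed as the mean of $k$ independent exponential variables with mean $\gamma$, and the central limit theorem gives the claim.

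In the second case, $z/\epsilon_n\to\infty$. Put $q=(n/k)^\gamma$, $u=q(1-z)$ and $u'=q(1+3z)$. Send each value of $X$ in $[u,u']$ to an endpoint, preserving its mean, and leave all other values unchanged. The resulting pair $(X,Y)$ belongs to $\mathcal R(\infty,\delta)$ for large $n$. Moreover,
$$\mathbb P(Y\ge u)=\frac kn\Big\{1+\frac z\gamma+\mathrm O(z^2)\Big\},$$
$$\mathbb P(Y>u)=\frac1{u'-u}\int_u^{u'}\overline F_X(x)\,dx=\frac kn\Big\{1-\frac z\gamma+\mathrm O(z^2)\Big\}.$$
Also $\mathbb E\log_+(Y/u)=\gamma\overline F_X(u)+\mathrm O(z^2k/n)$. By (16), $\widehat\gamma^H_k-\gamma=z\{1+\mathrm o_{\mathbb P}(1)\}$, which proves the claim.

(ii) Let $\Lambda=10^{1/\gamma}$. There are constants $0<c_1<c_2$ and $c_3>0$ such that, for all $j\ge1$,
$$\mathbb P(Y>10^j)=c_1\Lambda^{-j},\qquad\mathbb P(Y\ge10^j)=c_2\Lambda^{-j},\qquad\mathbb E\log_+(Y/10^j)=c_3\Lambda^{-j}.$$
The sequence $\log(n/k_n)$ tends to infinity with increments tending to zero. For every $x\in(c_1,c_2)$, there is thus a subsequence along which $k_n/n\sim x\Lambda^{-j_n}$ for some integers $j_n$. By (16), $\widehat\gamma^H_{k_n}\to c_3/x$ in probability along this subsequence. The limit depends on $x$, which proves the claim. $\square$

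## References

[1] Bellini, F., Klar, B., Müller, A. and Rosazza Gianin, E. (2014). Generalized quantiles as risk measures, *Insurance Math. Econom.*, **54**, 41–48.

[2] Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity, *Electron. J. Stat.*, **9**, 2751–2792.

[3] Canto e Castro, L. and Dias, S. (2011). Generalized Pickands' estimators for the tail index parameter and max-semistability, *Extremes*, **14**, 429–449.

[4] Canto e Castro, L., Dias, S. and Temido, M.G. (2011). Looking for max-semistability: a new test for the extreme value condition, *J. Statist. Plann. Inference*, **141**, 3005–3020.

[5] Carpentier, A. and Kim, A.K.H. (2015). Adaptive and minimax optimal estimation of the tail coefficient, *Statist. Sinica*, **25**, 1133–1144.

[6] Chacon, R.V. and Walsh, J.B. (1976). One-dimensional potential embedding, *Séminaire de Probabilités X*, 19–23, Springer.

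[7] Csörgő, S., Deheuvels, P. and Mason, D. (1985). Kernel estimates of the tail index of a distribution, *Ann. Statist.*, **13**, 1050–1077.

[8] Daouia, A., Girard, S. and Stupfler, G. (2018). ExpectHill estimation, extreme risk and heavy tails, TSE Working Paper 953.

[9] Daouia, A., Girard, S. and Stupfler, G. (2020). Tail expectile process and risk assessment, *Bernoulli*, **26**, 531–556.

[10] Drees, H. (2001). Minimax risk bounds in extreme value theory, *Ann. Statist.*, **29**, 266–294.

[11] Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation, *Ann. Statist.*, **12**, 1079–1084.

[12] Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution, *Ann. Statist.*, **3**, 1163–1174.

[13] Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals, *Ann. Statist.*, **7**, 108–115.

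[14] Lederer, J., Sabourin, A. and Taheri, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees, arXiv:2505.22371.

[15] Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.*, **35**, 454–466.

[16] Mason, D.M. (1982). Laws of large numbers for sums of extreme values, *Ann. Probab.*, **10**, 754–764.

[17] Matsui, M., Mikosch, T. and Tafakori, L. (2013). Estimation of the tail index for lattice-valued sequences, *Extremes*, **16**, 429–455.

[18] Megyesi, Z. (2002). Domains of geometric partial attraction of max-semistable laws: structure, merge and almost sure limit theorems, *J. Theoret. Probab.*, **15**, 973–1005.

[19] Newey, W.K. and Powell, J.L. (1987). Asymmetric least squares estimation and testing, *Econometrica*, **55**, 819–847.

[20] Rockafellar, R.T. and Uryasev, S. (2002). Conditional Value-at-Risk for general loss distributions, *Journal of Banking and Finance*, **26**, 1443–1471.

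[21] Sheppard, W.F. (1898). On the calculation of the most probable values of frequency-constants, for data arranged according to equidistant divisions of a scale, *Proc. London Math. Soc.*, **29**, 353–380.

[22] Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations, *J. Amer. Statist. Assoc.*, **73**, 812–815.
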